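\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\be}{\bm{e}}
\newcommand{\br}{\bm{r}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bo}{\bm{\omega}}
\newcommand{\bx}{\bm{\xi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A GREEDY ALGORITHM FOR PRECISION MATRIX ESTIMATION WITHOUT A DIMENSION RESTRICTION}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy methods offer an inexpensive way to estimate a large precision matrix. Lv and Zhang showed that the greedy algorithm GISS$^\rho$ attains the entrywise rate $M^2\sqrt{\log p/n}$, where $M$ bounds the $L_1$ norm of the precision matrix, provided that $n\gtrsim M^2p^2\log p$. This paper introduces a reweighted greedy pursuit, RGP$^\rho$, which attains the same rate under the same tail conditions with this restriction removed. It needs no eigenvalue or incoherence assumption and stops after $O(\sqrt{n/\log p})$ iterations, which is optimal for methods that add one index at a time. One stopping rule retains the rate under four moments with no tuning parameter. Another, under a mild sample size condition, replaces one factor $M$ by a variance parameter that can be much smaller, and so sharpens the bound known for CLIME. We also show that a change of algorithm is necessary. For fixed $M$, the guarantee for GISS$^\rho$ extends to $p=O(\sqrt{n\log n})$ and no further, and for $p\ge2n$ GISS$^\rho$ cannot meet its stopping criterion.
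\end{abstract}

\noindent\textbf{Keywords:} Precision matrix estimation, CLIME estimator, greedy methods, inverse scale space, reweighting, early stopping.

\section{Introduction}
The precision matrix of a random vector records its partial correlations, and estimating it is a basic task of multivariate statistics. When the dimension $p$ exceeds the sample size $n$, an estimator must be regularized and must also remain affordable to compute. Greedy algorithms are natural candidates, because they work on small sets of variables and are regularized by stopping early.

Let $\bm X=(X_1,\dots,X_p)^T$ have mean $\bm\mu$, covariance matrix $\Sigma_0$ and precision matrix $\Omega_0=\Sigma_0^{-1}$. From independent copies $\bm X_1,\dots,\bm X_n$ with average $\bar{\bm X}$ one forms
\[
\Sigma_n=\frac1{n-1}\sum_{l=1}^n(\bm X_l-\bar{\bm X})(\bm X_l-\bar{\bm X})^T .
\]
This matrix has rank at most $n-1$, so some structure is needed when $p\ge n$. We assume only that every column of $\Omega_0$ has $l_1$ norm at most $M$.

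Convex methods for this problem are well developed. The CLIME estimator \cite{CLL} has entrywise error $O(M^2\sqrt{\log p/n})$ under exponential or polynomial tails, with a tuning parameter that depends on $M$. A columnwise penalized quadratic loss was proposed in \cite{LL} and analyzed under weak sparsity in \cite{WWL}. Robust covariance estimates reduce the tail requirement to four moments \cite{ABFL}, and self-calibrating programs appear in \cite{SZ,LW,ZL}. Faster rates are known under stronger assumptions. ACLIME \cite{CLZ} attains $M\sqrt{\log p/n}$ for sufficiently sparse matrices of bounded condition number, when the standardized coordinates of $\bm X$ and $\Omega_0\bm X$ are sub-Gaussian. For Gaussian data with bounded spectrum and $s$ nonzero entries per column, the rate $\sqrt{\log p/n}+s\log p/n$ is obtained in \cite{RSZZ}.

Less is known about greedy methods. The forward--backward algorithms of \cite{JJR} are analyzed for exactly sparse Gaussian models under restricted eigenvalue conditions, and those of \cite{KKMM} for attractive or walk-summable Gaussian models. In compressive sensing, the adaptive inverse scale space method \cite{BMBO} led to the greedy algorithm GISS and its accelerated form GISS$^\rho$ \cite{MZ}. The work closest to ours is that of Lv and Zhang \cite{LZ}, who applied GISS$^\rho$ to $\Sigma_n$ and used the CLIME constraint as a stopping criterion. Their main theorem gives the CLIME rate when the tolerance $\lambda_n\asymp M\sqrt{\log p/n}$ is below $1/p$. This requires $n\gtrsim M^2p^2\log p$ and excludes the high-dimensional case.

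In this article we obtain the following results.
\begin{itemize}
\item A greedy algorithm, RGP$^\rho$, attains the rate of \cite{LZ} without the condition $\lambda_n<1/p$ (Theorem \ref{th:main}). Under exponential tails, $p$ may grow exponentially in $n$. To our knowledge, it is the first greedy estimator shown to have the CLIME guarantee under the assumptions of \cite{CLL} alone.
\item The algorithm can be stopped without knowing $M$ or the tails. A fixed budget gives the rate under four moments (Theorem \ref{th:budget}). A self-normalized rule gives a bound that contains the entrywise rates of both CLIME and ACLIME, with no assumption on sparsity or on the condition number (Theorem \ref{th:self}).
\item For GISS$^\rho$ itself we improve the bound of \cite{LZ} and determine the order of the dimension at which it breaks down (Theorem \ref{th:giss}).
\item For every positive semidefinite input, RGP$^\rho$ approximates the CLIME program within constant factors in both the constraint and the objective. Its number of iterations is of optimal order (Theorem \ref{th:det}).
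\end{itemize}

Section \ref{sec:pre} fixes notation and recalls CLIME. Section \ref{sec:alg} explains the obstacle met by GISS$^\rho$ and presents the new algorithm. Section \ref{sec:theo} states the theorems, Section \ref{sec:dc} discusses them, and the Appendix contains the proofs.

\section{Preliminary}\label{sec:pre}
\subsection{Notations and definitions}
The usual vector norms are written $|\cdot|_1$, $|\cdot|_2$ and $|\cdot|_\infty$, and $\be_i$ is the $i$th column of the identity $I$. For a matrix $A$ we use the entrywise norm $|A|_\infty=\max_{i,j}|a_{ij}|$, the norm $\|A\|_{L_1}=\max_j\sum_i|a_{ij}|$, the spectral norm $\|A\|_2$ and the Frobenius norm $\|A\|_F$. If $A$ is symmetric, then $\|A\|_2\le\|A\|_{L_1}$. The principal submatrix on an index set $J$ is $A_{JJ}$, and $\mathbb I$ is the indicator function.

Throughout, $n,p\ge2$ and $a_n=\sqrt{\log p/n}$. The entries of $\Omega_0$ are $\omega_{ij}$ and its columns are $\bo_j$. We put $m_j=|\bo_j|_1$ and always assume $\|\Omega_0\|_{L_1}=\max_jm_j\le M$. For a positive semidefinite matrix $S=(s_{ij})$, regarded as an estimate of $\Sigma_0$, let
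\[
L=\max\{1,\max_js_{jj}\},\qquad \Delta_S=|S-\Sigma_0|_\infty,\qquad \bx_j=\be_j-S\bo_j,\qquad \nu_j=|\bx_j|_\infty .
\]
Since $\bx_j=(\Sigma_0-S)\bo_j$, we have $\nu_j\le m_j\Delta_S$.

\subsection{CLIME estimator}
CLIME \cite{CLL} estimates the $i$th column of $\Omega_0$ by a solution of
\begin{equation}\label{eq:clime}
\min|\bb|_1\quad\text{subject to}\quad|\be_i-S\bb|_\infty\le\lambda,
\end{equation}
with $S=\Sigma_n$. The $p$ solutions form a matrix, which is symmetrized by keeping whichever of the entries $(i,j)$ and $(j,i)$ is smaller in absolute value. All estimators below are assembled from their columns in this way. An error bound that is symmetric in $i$ and $j$ and holds for both entries is inherited by the symmetrized matrix.

\section{Sparse precision matrix estimation by RGP$^\rho$}\label{sec:alg}
\subsection{Inverse scale space based algorithms}
GISS$^\rho$ enlarges an active set $\mathcal A$ by following a dual variable, and its factor $\rho\ge1$ allows several indices to enter together. Each iterate $\bb$ minimizes $|\be_i-\Sigma_n\bb|_2$ over vectors supported on $\mathcal A$ \cite[Algorithm 1]{LZ}. The residual $\br=\be_i-\Sigma_n\bb$ is therefore orthogonal to $\Sigma_n\bb$, which gives
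\begin{equation}\label{eq:ls}
|\br|_2^2=\ip{\br}{\be_i}=r_i .
\end{equation}
Hence the criterion $|\br|_\infty\le\lambda$ forces $|\br|_2^2\le\lambda$. For standard Gaussian data, the residual of the true column has squared length about $p/n$. Once $p/n\gg\lambda$, the algorithm has to fit noise before it can stop. This applies to every method that fits all $p$ equations by least squares, whatever its selection rule.

\subsection{RGP$^\rho$ estimator}
We make two changes. First, we select indices from the residual itself and use only the equations in the active set. Second, each active coordinate carries a ridge term $1/w_j$, which is weakened whenever that coordinate is selected again. As in GISS$^\rho$, the active sets are nested, each iteration is one linear solve, and $\rho$ governs how many indices may enter at once.

\begin{algorithm}[h]
\caption{Reweighted greedy pursuit RGP$^\rho$.}\label{alg}
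\textbf{Parameters:} $S\succeq0$, $\be_i$, $\rho\ge1$, $\lambda\ge0$\\
\textbf{Initialization:} $k=0$, $\bm w=\bm0$, $\bb^0=\bm0$, $\br^0=\be_i$
\begin{algorithmic}
\While{$|\br^k|_\infty>\lambda$}
\State 1. Choose any nonempty $J\subseteq\{j:|r_j^k|>\lambda\text{ and }|r_j^k|\ge|\br^k|_\infty/\rho\}$.
\State 2. Put $c_J=\max\{1,\|S_{JJ}\|_{L_1}\}$, and replace $w_j$ by $2w_j+1/c_J$ for $j\in J$.
\State 3. On $\mathcal A=\{j:w_j>0\}$ solve $\big(S_{\mathcal{AA}}+\mathrm{diag}(1/w_j)_{j\in\mathcal A}\big)\bb^{k+1}_{\mathcal A}=(\be_i)_{\mathcal A}$. Set $\beta_j^{k+1}=0$ off $\mathcal A$.
\State 4. Put $\br^{k+1}=\be_i-S\bb^{k+1}$ and increase $k$ by one.
\EndWhile
\end{algorithmic}
\textbf{return} $\bb^k$.
\end{algorithm}

Let $\bm w^k$ denote the weights after $k$ iterations, and put $t_k=|\bm w^k|_1$ and $R_k=|\br^k|_\infty$. The total weight $t_k$ serves as the time variable. Step 3 says that $\beta_j^k=w_j^kr_j^k$ for every $j$, and $c_J\le L|J|$ in Step 2. Thus
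\begin{equation}\label{eq:basic}
|\bb^k|_1\le t_kR_k,\qquad k\le Lt_k .
\end{equation}
We will show that the residual falls like $1/t_k$ until it reaches the noise level. By \eqref{eq:basic}, this bounds the $l_1$ norm of the output, although the algorithm contains no $l_1$ constraint or penalty.

We call the run with $\rho=1$, $\lambda=0$ and $|J|=1$ the \emph{basic path}. For any $\lambda>0$, the basic path cut at the first $k$ with $R_k\le\lambda$ is a run of Algorithm \ref{alg} with tolerance $\lambda$.

Several ingredients have precedents. Step 1 is the weak greedy rule of \cite{T}, and Step 3 minimizes a ridge version of the loss in \cite{LL}. The link between weighted ridge terms and the $l_1$ norm is classical \cite{G}. Increasing weights monotonically while tracking an energy is a technique from \cite{CKMST,EV}, where the iteration bounds grow polynomially with the dimension. Our energy recursion is of the type used in \cite{DT}. Dimension-free iteration counts are known for Frank--Wolfe methods \cite{SSZ,J}, which take the $l_1$ radius as an input.

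\section{Theoretical Analysis}\label{sec:theo}
\subsection{Asymptotic analysis}
We use the two tail conditions of \cite{CLL,LZ}.

\medskip
\noindent(C1) \textbf{Exponential-type tails}: for some $0<\eta<1/4$, we have $\log p/n\le\eta$ and $\max_j\E e^{\eta(X_j-\mu_j)^2}\le K$.

\smallskip
\noindent(C2) \textbf{Polynomial-type tails}: for some $\tilde\gamma,c_1,\delta>0$, we have $p\le c_1n^{\tilde\gamma}$ and $\max_j\E|X_j-\mu_j|^\kappa\le K$, where $\kappa=4\tilde\gamma+4+\delta$.

\medskip
Fix $\tau>0$. By \cite[proofs of Theorems 1 and 4]{CLL}, there is a constant $C_*$, depending only on $\tau$ and the constants of the tail condition, such that
\begin{equation}\label{eq:event}
|\Sigma_n-\Sigma_0|_\infty\le C_*a_n
\end{equation}
holds with probability at least $1-4p^{-\tau}$ under (C1), and $1-O(n^{-\delta/8}+p^{-\tau/2})$ under (C2). That paper divides by $n$ instead of $n-1$, which affects only $C_*$.

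Write $\hat\Omega^G$ for the GISS$^\rho$ estimator, which is defined when all $p$ runs stop. The main theorem of \cite{LZ} states that, on an event of the form \eqref{eq:event} and with $\lambda_n=C_*Ma_n<1/p$,
\begin{equation}\label{eq:LZ}
|\hat\Omega^G-\Omega_0|_\infty\le\Big(3+\frac{1+3p\lambda_n}{1-p\lambda_n}\Big)M\lambda_n .
\end{equation}
In our main result $p\lambda_n$ does not appear.

\begin{theorem}\label{th:main}
Assume (C1) or (C2). Let $\hat\Omega$ be the RGP$^\rho$ estimator with $S=\Sigma_n$, any $\rho\ge1$ and $\lambda=\lambda_n=4C_*Ma_n$. With probability at least $1-4p^{-\tau}$ under (C1), and $1-O(n^{-\delta/8}+p^{-\tau/2})$ under (C2), every run stops within $C\rho\sqrt{n/\log p}$ iterations and
\[
|\hat\Omega-\Omega_0|_\infty\le(1+3\rho)M\lambda_n=4C_*(1+3\rho)M^2\sqrt{\frac{\log p}{n}} .
\]
The constant $C$ depends only on $\tau$ and the constants of the tail condition.
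\end{theorem}

When $|J|=1$, the inverse in Step 3 can be maintained by a rank-one or bordering update, so an iteration costs $O(p|\mathcal A|)$ operations. For fixed $\rho$, all $p$ columns then cost $O(np^2/\log p)$ operations, less than the direct computation of $\Sigma_n$.

The tolerance above depends on $M$ and on the tails. To remove this dependence, put $N=\lfloor n/2\rfloor$ and $\bm Y_l=(\bm X_{2l}-\bm X_{2l-1})/\sqrt2$ for $l\le N$. These are independent copies of a vector $\bm Y$ with mean zero and covariance $\Sigma_0$. Following the truncation idea of \cite{FWZ}, let $\tilde{\bm Y}_l$ be $\bm Y_l$ with each coordinate clipped to $[-a_n^{-1/2},a_n^{-1/2}]$.

\begin{theorem}\label{th:budget}
Assume only that $\log p\le n$ and $\max_j\E(X_j-\mu_j)^4\le K$. Take $S=N^{-1}\sum_l\tilde{\bm Y}_l\tilde{\bm Y}_l^T$. For each column, return the iterate of the basic path with the smallest $R_k$ among those with $t_k<1/a_n$. For every $\tau>0$, with probability at least $1-2p^{-\tau}$, this takes at most $C\sqrt{n/\log p}$ iterations per column and
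\[
|\hat\omega_{ij}-\omega_{ij}|\le Cm_im_j\sqrt{\frac{\log p}{n}}\qquad\text{for all }i,j,
\]
where $C=C(K,\tau)$. Moreover, $\E|\hat\Omega-\Omega_0|_\infty^2\le C(K)M^4\log p/n$.
\end{theorem}

The corresponding risk bound in \cite[Theorem 4.2]{LZ} needs (C1), $\lambda_n<1/p$, a polynomial lower bound on $p$, and the value of $M$.

The next rule adapts to the actual variance of the residual, in the spirit of \cite{CLZ} and of the data-driven penalty loadings of \cite{BCCH}. Define
\[
v_i=\max_j\big(\E\,Y_j^2\ip{\bo_i}{\bm Y}^2\big)^{1/2},\qquad
\hat v(\bb)=\max\Big\{1,\ \max_j\Big(\frac1N\sum_{l=1}^NY_{lj}^2\ip{\bb}{\bm Y_l}^2\Big)^{1/2}\Big\},
\]
and $\alpha=\sqrt{2(\tau+2)\log p/N}$.

\begin{theorem}\label{th:self}
Take $S=N^{-1}\sum_l\bm Y_l\bm Y_l^T$, and stop each basic path at the first $k$ with $R_k\le16\alpha\hat v(\bb^k)$. Suppose that, for some $B>0$ and $\epsilon\in(0,1]$,
\begin{equation}\label{eq:B}
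\E\big[|\bm Y|_\infty^2\,\mathbb I(|\bm Y|_\infty>B)\big]\le\frac{\epsilon B^2}{N},\qquad \alpha B^2M\le\frac1{192}.
\end{equation}
With probability at least $1-\epsilon-4p^{-\tau}$, every run stops within $2LM/\alpha$ iterations and
\begin{equation}\label{eq:self}
|\hat\omega_{ij}-\omega_{ij}|\le192\,\alpha\,(m_iv_j+m_jv_i)\qquad\text{for all }i,j.
\end{equation}
Under (C1), condition \eqref{eq:B} holds with $\epsilon=p^{-\tau}$ if $Ma_n\log(np)\le c$. Under (C2), it holds with $\epsilon=n^{-\delta/8}$ if $M\sqrt{\log p}\le cn^{\delta/(4\kappa)}$. Here $c>0$ depends only on $\tau$ and the constants of the tail condition.
\end{theorem}

The estimator uses neither $B$ nor $M$. By the Cauchy--Schwarz and Minkowski inequalities,
\[
v_i\le\max_j(\E Y_j^4)^{1/4}\,\big(\E\ip{\bo_i}{\bm Y}^4\big)^{1/4}\le m_i\max_j(\E Y_j^4)^{1/2}.
\]
So \eqref{eq:self} is never of larger order than the CLIME bound $M^2a_n$. It is of order $Ma_n$ as soon as the coordinates of $\Omega_0(\bm X-\bm\mu)$ also have bounded fourth moments. The $v_i$ are likewise bounded under the assumptions of \cite{CLZ}. Thus, subject to \eqref{eq:B}, the entrywise rate of ACLIME holds without sub-Gaussianity, sparsity or a bounded condition number. Under (C1) the sample size condition costs only a logarithm, since the zero matrix already has error at most $M^2a_n$ when $Ma_n\ge1$.

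We now return to GISS$^\rho$.

\begin{theorem}\label{th:giss}
Consider GISS$^\rho$ with any $\rho\ge1$ and tolerance $\lambda$. In (i)--(iii), the bounds hold whenever $\hat\Omega^G$ is defined.
\begin{itemize}
\item[(i)] If $M|\Sigma_n-\Sigma_0|_\infty\le\lambda<1/p$, then
\[
|\hat\Omega^G-\Omega_0|_\infty\le\Big(2+\frac{1+3p\lambda}{2(1-p\lambda)}\Big)M\lambda .
\]
\item[(ii)] Assume (C1) or (C2), fix $M$, and let $\lambda=C_*Ma_n$. If $p\to\infty$ and $p=O(\sqrt{n\log n})$, then $|\hat\Omega^G-\Omega_0|_\infty=O(a_n)$ with probability tending to one.
\item[(iii)] Let $\bm X$ be Gaussian and $4\le p\le n/100$. Outside an event of probability $2e^{-p/2}$, the inequality $\lambda\ge M|\Sigma_n-\Sigma_0|_\infty$ implies
\[
|\hat\Omega^G-\Omega_0|_\infty\le M(3\lambda+75p/n).
\]
Conversely, if $\Omega_0=MI$, then with probability at least $1-2e^{-p/2}-e^{-p^2/(32n)}$,
\[
|\hat\Omega^G-\Omega_0|_\infty\ge M\Big(\frac{p}{8n}-201\lambda\Big).
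\]
\item[(iv)] For any data with $\lambda\le1-n/p$, at least one run never meets the stopping criterion. If $\Sigma_n$ is replaced by $\Sigma_n+\gamma I$ with $\gamma>0$ and all runs stop, then some diagonal entry of the output is at least $(1-n/p-\sqrt\lambda)/\gamma$.
\end{itemize}
\end{theorem}

Part (i) improves \eqref{eq:LZ} under the same hypotheses, and part (ii) enlarges its range from $p\lesssim\sqrt{n/\log n}$ to $p\lesssim\sqrt{n\log n}$. By (iii), with $\lambda\asymp Ma_n$ the rate $M^2a_n$ fails once $M\sqrt{n\log p}\ll p\le n/100$, so the range in (ii) is sharp. Part (iv) shows that the regularization $\gamma=a_n$ considered in \cite{LZ} does not help when $p\ge2n$.

\subsection{Sparsity recovery properties}
The results on RGP$^\rho$ rest on a deterministic comparison with the program \eqref{eq:clime}.

\begin{theorem}\label{th:det}
\begin{itemize}
\item[(i)] Let $S\succeq0$ and $\lambda>0$, and let $\bu\ne\bm0$ satisfy $|\be_i-S\bu|_\infty\le\lambda/4$. Every run of Algorithm \ref{alg} stops at a finite iteration $T$, and
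\[
t_T<\frac{12\rho|\bu|_1}{\lambda},\qquad|\bb^T|_1\le12\rho|\bu|_1,\qquad T\le\frac{12\rho L|\bu|_1}{\lambda}.
\]
If $|J|=1$ throughout, the output has at most $T$ nonzero entries.
\item[(ii)] For every $M\ge1$ there is $S\succ0$ with $L=2$ and $\|S^{-1}\|_{L_1}\le2M$ such that, for $0<\lambda\le1/4$, every $\bb$ with $|\be_1-S\bb|_\infty\le\lambda$ has at least $\min\{p-1,M/(4\lambda)\}$ nonzero entries.
\end{itemize}
\end{theorem}

In (i) one may take for $\bu$ the CLIME solution at level $\lambda/4$. A single basic path therefore approximates CLIME at all levels at once. By (ii), no method that adds one index per iteration can meet the stopping criterion in $o(M/\lambda)$ iterations in general.

Nor can the count be reduced by a different stopping criterion. Let $\Omega_0$ consist of an identity block and the $k\times k$ block $I-\bm1\bm1^T/(k+1)$, so that $\|\Omega_0\|_{L_1}\le2$. If $k+1<1/(Ca_n)$, any estimate with entrywise error at most $Ca_n$ has $k$ nonzero entries in each column of that block. Hence order $\min\{p,\sqrt{n/\log p}\}$ nonzero entries per column are necessary.

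Finally, the usual thresholding argument gives support recovery and rates in other norms.

\begin{corollary}\label{cor}
Suppose that $\max_i\sum_j|\omega_{ij}|^q\le s_0(p)$ for some $0\le q<1$, with $0^0=0$. Let $\varepsilon$ be the bound on $|\hat\Omega-\Omega_0|_\infty$ given by Theorem \ref{th:main}, \ref{th:budget} or \ref{th:self}, and put $\tilde\omega_{ij}=\hat\omega_{ij}\mathbb I(|\hat\omega_{ij}|>2\varepsilon)$. On the event of that theorem,
\[
\|\tilde\Omega-\Omega_0\|_2\le s_0(p)(3\varepsilon)^{1-q},\qquad\frac1p\|\tilde\Omega-\Omega_0\|_F^2\le s_0(p)(3\varepsilon)^{2-q}.
\]
Moreover, $\tilde\Omega$ vanishes wherever $\Omega_0$ does, and it has the correct sign wherever $|\omega_{ij}|>3\varepsilon$.
\end{corollary}

\section{Discussion and Conclusion}\label{sec:dc}
The dimension restriction for GISS$^\rho$ comes from its least squares step, and for fixed $M$ a better analysis can relax it only by a logarithmic factor. Using the active equations alone, with ridge terms that weaken under repeated selection, removes the restriction. The resulting path has a controlled $l_1$ norm and optimal worst-case length, and it can be stopped without knowledge of $M$.

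Our results are theoretical. We report no experiments and have not optimized the constants. The entrywise bounds make no use of exact sparsity, so for very sparse, well-conditioned Gaussian models with large $M$, the rate of \cite{RSZZ} remains faster.

\section*{Appendix}

\begin{lemma}\label{lem:id}
For any $\bb$ with residual $\br=\be_i-S\bb$, and any $j$,
\begin{equation}\label{eq:id}
\beta_j-\omega_{ij}=\ip{\bx_j}{\bb}-\ip{\bo_j}{\br}.
\end{equation}
In particular, the iterates of Algorithm \ref{alg} satisfy
\begin{equation}\label{eq:err}
|\beta_j^k-\omega_{ij}|\le R_k(m_j+t_k\nu_j).
\end{equation}
\end{lemma}

\begin{proof}
We have $\ip{\bx_j}{\bb}=\beta_j-\ip{\bo_j}{S\bb}$ and $\ip{\bo_j}{\br}=\omega_{ij}-\ip{\bo_j}{S\bb}$. Subtraction gives \eqref{eq:id}, a form of the decomposition used for CLIME-type estimators \cite{CLL,CLZ}. H\"older's inequality and \eqref{eq:basic} give \eqref{eq:err}.
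\end{proof}

\begin{lemma}\label{lem:energy}
Let $\bu$ be any vector, $\bx=\be_i-S\bu$ and $G_k=\ip{\bu}{S\bu}-\beta_i^k$. Then
\begin{align}
&-t_k|\bx|_\infty^2\le G_k\le2|\bu|_1(R_k+|\bx|_\infty),\label{eq:G1}\\
&G_{k+1}\le G_k-\frac12\sum_j(w_j^{k+1}-w_j^k)(r_j^k)^2.\label{eq:G2}
\end{align}
\end{lemma}

\begin{proof}
For $\bm b$ supported on $\{j:w_j^k>0\}$, define
\[
Q_k(\bm b)=2b_i-\ip{\bm b}{S\bm b}-\sum_{j:w_j^k>0}b_j^2/w_j^k .
\]
Step 3 is the first-order condition for this concave quadratic. Hence $\max Q_k=Q_k(\bb^k)=\beta_i^k$. We omit the superscript $k$ below.

Substituting $\be_i=S\bu+\bx$ and completing squares gives
\[
\beta_i=\big(2\ip{\bu}{S\bb}-\ip{\bb}{S\bb}\big)+\sum_{j:w_j>0}\big(2\xi_j\beta_j-\beta_j^2/w_j\big)\le\ip{\bu}{S\bu}+\sum_jw_j\xi_j^2,
\]
where $\xi_j$ is the $j$th coordinate of $\bx$. This proves the left side of \eqref{eq:G1}. Substituting $\be_i=S\bb+\br$ instead gives
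\[
\beta_i=\ip{\bb}{S\bb}+\sum_jw_jr_j^2\ge2\ip{\bu}{S\bb}-\ip{\bu}{S\bu}.
\]
Thus $G_k\le2\ip{\bu}{S(\bu-\bb)}=2\ip{\bu}{\br-\bx}$, which proves the right side.

For \eqref{eq:G2}, let $J$ be the selected set and $c=c_J$. Put $d_j=r_j/(2c)$ for $j\in J$ and $d_j=0$ otherwise. Then $\ip{\bm d}{S\bm d}\le c|\bm d|_2^2$. Using $\beta_j=w_jr_j$, we get
\begin{align*}
Q_{k+1}(\bb+\bm d)-Q_k(\bb)
&=2\ip{\br}{\bm d}-\ip{\bm d}{S\bm d}+\sum_{j\in J}\Big(w_jr_j^2-\frac{(w_jr_j+d_j)^2}{2w_j+1/c}\Big)\\
&\ge\sum_{j\in J}r_j^2\Big(\frac1c-\frac1{4c}+w_j-\frac{w_j}2-\frac1{4c}\Big)
=\frac12\sum_{j\in J}\Big(w_j+\frac1c\Big)r_j^2 .
\end{align*}
Since $w_j+1/c$ is the increase of the $j$th weight and $\beta_i^{k+1}=\max Q_{k+1}$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:det}]
(i) Put $g=\frac52\rho\lambda|\bu|_1$. Suppose that $R_k>\lambda$, so that a further iteration is performed. Then $|\bx|_\infty\le R_k/4$, and \eqref{eq:G1} gives $G_k\le\frac52|\bu|_1R_k$. By Step 1, every selected index satisfies
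\begin{equation}\label{eq:sel}
|r_j^k|\ge\max\{\lambda,R_k/\rho\}\ge\lambda\max\{1,G_k/g\}.
\end{equation}
Define $\phi(x)=x$ for $x\le g$ and $\phi(x)=2g-g^2/x$ for $x>g$. This function is increasing, concave and smaller than $2g$, and $\phi'(x)=\max\{1,x/g\}^{-2}$. By concavity, \eqref{eq:G2} and \eqref{eq:sel},
\[
\phi(G_{k+1})\le\phi(G_k)+\phi'(G_k)(G_{k+1}-G_k)\le\phi(G_k)-\frac{\lambda^2}2(t_{k+1}-t_k).
\]
Sum these inequalities and use the left side of \eqref{eq:G1}. For every $k$ that the algorithm reaches,
\[
-\frac{\lambda^2t_k}{16}\le\phi(G_k)<2g-\frac{\lambda^2t_k}{2},
\qquad\text{so}\qquad
t_k<\frac{80}{7}\cdot\frac{\rho|\bu|_1}{\lambda}<\frac{12\rho|\bu|_1}{\lambda}.
\]
As $k\le Lt_k$, the algorithm stops. The other two bounds follow from \eqref{eq:basic} and $R_T\le\lambda$.

(ii) Let $S=D+\bm1\bm1^T$ with $D=\mathrm{diag}(1/M,1,\dots,1)$. Then $L=2$ and
\[
S^{-1}=D^{-1}-D^{-1}\bm1\bm1^TD^{-1}/(M+p),
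\]
so $\|S^{-1}\|_{L_1}\le2M$. Let $\bb$ be feasible with $k$ nonzero entries. If $k<p-1$, then $\beta_j=0$ for some $j\ge2$, and the $j$th constraint gives $|\sum_l\beta_l|\le\lambda$. The other constraints then give $|\beta_l|\le2\lambda$ for $l\ge2$, and $\beta_1\ge M(1-2\lambda)\ge M/2$. Therefore $M/2\le\lambda+2\lambda(k-1)\le2\lambda k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
On the event \eqref{eq:event}, $\nu_j\le\lambda_n/4$ for all $j$. Theorem \ref{th:det}(i) with $\bu=\bo_i$ gives $t_T\le12\rho M/\lambda_n$. By \eqref{eq:err}, every entry of the $i$th output has error at most
\[
\lambda_n\Big(M+\frac{12\rho M}{\lambda_n}\cdot\frac{\lambda_n}4\Big)=(1+3\rho)M\lambda_n .
\]
Also $T\le3\rho L/(C_*a_n)$, and $L\le1+|\Sigma_0|_\infty+C_*a_n$ is bounded under either tail condition.
\end{proof}

The next two proofs use two known inequalities. Let $U_1,\dots,U_N$ be independent copies of $U$, with $|U|\le b$, and let a bar denote the average. For $x>0$, with probability at least $1-e^{-x}$ \cite[Theorem 2.10]{BLM},
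\begin{equation}\label{eq:bern}
\bar U-\E U\le\sqrt{2x\,\E U^2/N}+bx/(3N).
\end{equation}
With probability at least $1-3e^{-x}$ \cite[Theorem 1]{AMS},
\begin{equation}\label{eq:ebern}
|\bar U-\E U|\le\sqrt{2x\,\overline{U^2}/N}+6bx/N.
\end{equation}
We take $x=(\tau+2)\log p$, so that $p^2e^{-x}=p^{-\tau}$.

\begin{proof}[Proof of Theorem \ref{th:budget}]
Let $\lambda_0=m_i\max\{4\Delta_S,12a_n\}$, so that $\lambda_0\ge4\nu_i$. By Theorem \ref{th:det}(i) with $\bu=\bo_i$, the basic path reaches $R_k\le\lambda_0$ at a time $t_k<12m_i/\lambda_0\le1/a_n$. The returned iterate therefore has $R_k\le\lambda_0$ and $t_k<1/a_n$. By \eqref{eq:err},
\begin{equation}\label{eq:bud}
|\hat\omega_{ij}-\omega_{ij}|\le12\,m_im_j\,a_n(1+\Delta_S/a_n)^2 .
\end{equation}
At most $1+L/a_n$ iterations are needed, and $L\le1+\sqrt K+\Delta_S$.

It remains to bound $\Delta_S$. Expanding the fourth power shows that $\E Y_j^4\le2K$. Clipping changes $Y_jY_k$ only if $a_n(Y_j^2+Y_k^2)>1$, and then by at most $|Y_jY_k|$. Hence the bias of $s_{jk}$ is at most
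\[
a_n\E|Y_jY_k|(Y_j^2+Y_k^2)\le a_n\E(Y_j^4+Y_k^4)\le4Ka_n .
\]
Apply \eqref{eq:bern} to $\pm\tilde Y_j\tilde Y_k$, with $b=1/a_n$ and $\E U^2\le2K$. Since $N\ge n/3$, we have $x/N\le3(\tau+2)a_n^2$, and the deviation is at most
\[
\big(2\sqrt{3K(\tau+2)}+\tau+2\big)a_n\le(K+4\tau+8)a_n .
\]
A union bound gives $\Prob(\Delta_S/a_n>5K+4\tau+8)\le2p^{-\tau}$, which proves the first claim. The estimator does not depend on $\tau$, and this tail bound holds for every $\tau>0$. As $p\ge2$, it follows that $\E(\Delta_S/a_n)^4\le C(K)$. Squaring \eqref{eq:bud} gives the risk bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:self}]
\emph{Step 1: the noise level.} Put $b=B^2M$, so that $\alpha b\le1/192$. By \eqref{eq:B}, $\Prob(|\bm Y|_\infty>B)\le\epsilon/N$. Thus $\max_l|\bm Y_l|_\infty\le B$ with probability at least $1-\epsilon$, and we work on this event. For each pair $(i,j)$ let
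\[
U=Y_j\ip{\bo_i}{\bm Y}\,\mathbb I(|\bm Y|_\infty\le B).
\]
Then $|U|\le b$ and $\E U^2\le v_i^2$. Since $\E Y_j\ip{\bo_i}{\bm Y}=\mathbb I(i=j)$, we have $v_i\ge1$, and \eqref{eq:B} gives $|\E U-\mathbb I(i=j)|\le b/N\le\alpha^2b$.

Apply \eqref{eq:ebern} to $U$ and \eqref{eq:bern} to $U^2$, noting that $\alpha^2=2x/N$ and $\E U^4\le b^2v_i^2$. Outside a further event of probability $4p^{-\tau}$, all pairs satisfy
\[
|\bar U-\mathbb I(i=j)|\le\alpha\hat v(\bo_i)+4\alpha^2b,\qquad
\overline{U^2}\le v_i^2+\alpha bv_i+\alpha^2b^2/6\le4v_i^2 .
\]
On our event $\bar U=(S\bo_i)_j$. Hence, for every $i$,
\begin{equation}\label{eq:nu}
\nu_i\le2\alpha\hat v(\bo_i),\qquad\hat v(\bo_i)\le2v_i .
\end{equation}

\emph{Step 2: the threshold along the path.} Fix $i$ and put $\lambda_0=8\alpha\hat v(\bo_i)$, so that $\lambda_0\ge4\nu_i$. Let $k_0$ be the first $k$ with $R_k\le\lambda_0$. By Theorem \ref{th:det}(i), $t_{k_0}\le12m_i/\lambda_0$. For $k\le k_0$ write $\bar R_k=\max\{R_k,\lambda_0\}$, and note that $\bar R_k\ge8\alpha$.

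We have $S(\bo_i-\bb^k)=\br^k-\bx_i$. Since $\beta_j^k=w_j^kr_j^k$ and $r(\xi-r)\le\xi^2/4$ for real $r,\xi$, we also have $\ip{\bb^k}{\bx_i-\br^k}\le t_k\nu_i^2/4$. Therefore
\[
\ip{\bo_i-\bb^k}{S(\bo_i-\bb^k)}\le m_i(R_k+\nu_i)+\frac{t_k\nu_i^2}{4}\le m_i\Big(R_k+\frac{7\lambda_0}{16}\Big)\le\frac32M\bar R_k .
\]
The triangle inequality and $|Y_{lj}|\le B$ give $|\hat v(\bb)-\hat v(\bb')|^2\le B^2\ip{\bb-\bb'}{S(\bb-\bb')}$. Consequently
\begin{equation}\label{eq:thr}
\big|16\alpha\hat v(\bb^k)-2\lambda_0\big|^2\le384\,\alpha^2B^2M\bar R_k\le2\alpha\bar R_k\le\bar R_k^2/4 .
\end{equation}

\emph{Step 3: the output.} At $k_0$, \eqref{eq:thr} shows that the threshold is at least $3\lambda_0/2$. So the rule stops at some $k\le k_0\le Lt_{k_0}\le2LM/\alpha$. At that iteration \eqref{eq:thr} gives $R_k\le2\lambda_0+\bar R_k/2$, whence $R_k\le4\lambda_0$. By \eqref{eq:err} and \eqref{eq:nu},
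\[
|\beta_j^k-\omega_{ij}|\le4\lambda_0m_j+48m_i\nu_j\le64\alpha v_im_j+192\alpha v_jm_i,
\]
which proves \eqref{eq:self}.

\emph{Step 4: condition \eqref{eq:B}.} The expectation in \eqref{eq:B} is at most $\sum_j\E Y_j^2\mathbb I(|Y_j|>B)$. Under (C1), $\E e^{\eta Y_j^2}\le K^2$, so each term is at most $K^2B^2e^{-\eta B^2}$ when $\eta B^2\ge1$. We may take $B^2=\eta^{-1}\log(K^2np/\epsilon)$, which is $O(\log(np))$ for $\epsilon=p^{-\tau}$. Under (C2), each term is at most $2^{\kappa/2}KB^{2-\kappa}$. We may take $B^2=2(Knp/\epsilon)^{2/\kappa}$, which is $O(n^{1/2-\delta/(4\kappa)})$ for $\epsilon=n^{-\delta/8}$. In both cases the stated condition on $M$ gives $\alpha B^2M\le1/192$.
\end{proof}

For the analysis of GISS$^\rho$ we take $S=\Sigma_n$ and put
\[
\Gamma=\Omega_0^{1/2}\Sigma_n\Omega_0^{1/2},\qquad z=M^{-1}\max_j|\Omega_0^{1/2}\bx_j|_2^2 .
\]
Note that $\Omega_0^{1/2}\bx_j=(I-\Gamma)\Omega_0^{1/2}\be_j$ and $\|\Omega_0\|_2\le M$.

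\begin{lemma}\label{lem:giss}
If $\lambda\ge\max_j\nu_j$ and $\Gamma\succeq(1-\zeta)I$ with $\zeta<1$, then
\[
|\hat\Omega^G-\Omega_0|_\infty\le2M\lambda+\frac{M(\lambda+3z)}{2(1-\zeta)} .
\]
\end{lemma}

\begin{proof}
Let $\bb$ be the $i$th output and $\br$ its residual. Then $\bb=\bo_i+\Sigma_n^{-1}(\bx_i-\br)$, so \eqref{eq:id} gives
\[
\beta_j-\omega_{ij}=\ip{\bx_j}{\bo_i}-\ip{\bo_j}{\br}+\ip{\Omega_0^{1/2}\bx_j}{\Gamma^{-1}\Omega_0^{1/2}(\bx_i-\br)}.
\]
Each of the first two terms is at most $M\lambda$ in absolute value. By \eqref{eq:ls}, $|\Omega_0^{1/2}\br|_2^2\le M\lambda$. The last term is therefore at most $M(z+\sqrt{z\lambda})/(1-\zeta)$ in absolute value. Finally, $\sqrt{z\lambda}\le(z+\lambda)/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:giss}]
(i) The symmetric matrix $I-\Gamma$ is similar to $I-\Sigma_n\Omega_0$, whose entries are at most $\lambda$ in absolute value. Hence $\|I-\Gamma\|_2\le p\lambda$. Also $z\le\max_j|\bx_j|_2^2\le p\lambda^2$. Apply Lemma \ref{lem:giss} with $\zeta=p\lambda$.

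(ii) In this range of $p$, (C1) implies (C2), so we assume (C2). Here $p/n=O(a_n)$. By \eqref{eq:event} and Lemma \ref{lem:giss}, it suffices to show that $\Gamma\succeq I/2$ and $z=O(p/n)$ with probability tending to one. Constants below may depend on $M$, and $\|\cdot\|_{(s)}$ denotes the $L^s$ norm of a random variable.

Let $\bm Z=\Omega_0^{1/2}(\bm X-\bm\mu)$. It has identity covariance, and $\||\bm Z|_2\|_{(\kappa)}\le C\sqrt p$. Put $\theta=2/(\kappa-2)<1$. For a unit vector $\bm y$ and a scalar random variable $A$, H\"older's inequality and interpolation between $L^2$ and $L^\kappa$ give
\begin{equation}\label{eq:hold}
\E A^2\ip{\bm y}{\bm Z}^2\le\|A\|_{(\kappa)}^2\|\ip{\bm y}{\bm Z}\|_{(2\kappa/(\kappa-2))}^2\le\|A\|_{(\kappa)}^2\|\ip{\bm y}{\bm Z}\|_{(\kappa)}^{2\theta}\le C\|A\|_{(\kappa)}^2p^\theta .
\end{equation}
With $\Gamma_0=n^{-1}\sum_l\bm Z_l\bm Z_l^T$, we have $\Gamma=\frac n{n-1}(\Gamma_0-\bar{\bm Z}\bar{\bm Z}^T)$. Since $\E|\bar{\bm Z}|_2^2=p/n$, Markov's inequality gives $|\bar{\bm Z}|_2^2\le\sqrt{p/n}$ with probability tending to one.

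For independent centered symmetric $p\times p$ matrices $H_l\preceq I$, the matrix Bernstein inequality \cite[Theorem 1.4]{Tr} states that
\[
\Prob\Big(\lambda_{\max}\Big(\sum_lH_l\Big)\ge y\Big)\le p\exp\Big(-\frac{y^2}{2\|\sum_l\E H_l^2\|_2+2y/3}\Big).
\]
Take $H_l=I-\bm Z_l\bm Z_l^T$ and $y=n/4$. By \eqref{eq:hold} with $A=|\bm Z|_2$, we have $\|\E H_l^2\|_2\le Cp^{1+\theta}$. The probability is at most $p\exp(-cn/p^{1+\theta})\to0$. So $\Gamma_0\succeq\frac34I$, and hence $\Gamma\succeq I/2$, with probability tending to one.

For independent centered random vectors $\bm V_l$ and $s>2$, the Fuk--Nagaev inequality of \cite{EL} states that
\[
\Prob\Big(\Big|\sum_l\bm V_l\Big|_2\ge2\E\Big|\sum_l\bm V_l\Big|_2+y\Big)\le e^{-y^2/(3\Lambda)}+C_sy^{-s}\sum_l\E|\bm V_l|_2^s,
\]
where $\Lambda=\sup_{|\bm y|_2=1}\sum_l\E\ip{\bm y}{\bm V_l}^2$. Fix $j$, let $A_l=\ip{\bo_j}{\bm X_l-\bm\mu}$, and take $\bm V_l=A_l\bm Z_l-\E A_l\bm Z_l$. Then
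\[
n^{-1}\sum_l\bm V_l=(\Gamma_0-I)\Omega_0^{1/2}\be_j .
\]
We have $\|A_l\|_{(\kappa)}\le C$, so $\||\bm V_l|_2\|_{(\kappa/2)}\le C\sqrt p$ and $\E|\sum_l\bm V_l|_2\le C\sqrt{np}$. By \eqref{eq:hold}, $\Lambda\le Cnp^\theta$. With $s=\kappa/2$ and $y=\sqrt{np}$, the failure probabilities summed over $j$ are at most
\[
pe^{-cp^{1-\theta}}+Cpn^{1-\kappa/4}\le pe^{-cp^{1-\theta}}+Cn^{-\delta/4}\to0 .
\]
Thus $\max_j|(\Gamma_0-I)\Omega_0^{1/2}\be_j|_2\le C\sqrt{p/n}$ with probability tending to one. Since
\[
\Gamma-I=\frac n{n-1}\big(\Gamma_0-I-\bar{\bm Z}\bar{\bm Z}^T\big)+\frac{I}{n-1},
\]
we conclude that $z\le Cp/n$.

(iii) Here $(n-1)\Gamma$ is distributed as $H^TH$, where $H$ is an $(n-1)\times p$ standard Gaussian matrix. With probability at least $1-2e^{-p/2}$, all singular values of $H$ lie within $2\sqrt p$ of $\sqrt{n-1}$ \cite[Theorem II.13]{DS}. On this event,
\[
\|\Gamma-I\|_2\le4\sqrt{\frac p{n-1}}+\frac{4p}{n-1}\le5\sqrt{\frac pn}\le\frac12 .
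\]
Hence $z\le25p/n$, and Lemma \ref{lem:giss} with $\zeta=1/2$ gives the upper bound.

Now let $\Omega_0=MI$. The first output is $\bb=M\Gamma^{-1}(\be_1-\br)$, and $\|\Gamma^{-1}-I\|_2\le10\sqrt{p/n}$. By \eqref{eq:ls},
\[
\frac{\beta_1}M=(\Gamma^{-1})_{11}-r_1-\ip{(\Gamma^{-1}-I)\be_1}{\br}\ge(\Gamma^{-1})_{11}-\lambda-10\sqrt{\frac{p\lambda}n}.
\]
The variable $(\Gamma^{-1})_{11}$ has the law of $(n-1)/\chi^2_{n-p}$. We use the standard bound $\Prob(\chi_k^2\ge k+y)\le e^{-y^2/(8k)}$ for $0\le y\le k$, with $y=p/2$. With probability at least $1-e^{-p^2/(32n)}$,
\[
(\Gamma^{-1})_{11}\ge\frac{n-1}{n-p/2}\ge1+\frac p{4n}.
\]
Since $10\sqrt{p\lambda/n}\le p/(8n)+200\lambda$, and symmetrization leaves the diagonal unchanged, the lower bound follows.

(iv) Let $P$ be the orthogonal projection onto the kernel of $\Sigma_n$. Its trace is at least $p-n+1$, so $P_{ii}>1-n/p$ for some $i$. For this column $P\br=P\be_i$. By \eqref{eq:ls}, every iterate has $r_i=|\br|_2^2\ge P_{ii}>\lambda$.

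For $\Sigma_{n,\gamma}=\Sigma_n+\gamma I$, identity \eqref{eq:ls} still holds, and $P/\gamma\preceq\Sigma_{n,\gamma}^{-1}\preceq I/\gamma$. At termination,
\[
\beta_i=(\Sigma_{n,\gamma}^{-1})_{ii}-\ip{\Sigma_{n,\gamma}^{-1}\be_i}{\br}\ge(P_{ii}-\sqrt\lambda)/\gamma.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
If an entry is kept, its error is at most $\varepsilon$, and $|\omega_{ij}|>\varepsilon$. If it is dropped, its error is $|\omega_{ij}|\le3\varepsilon$. The statements about support and signs follow. In both cases the error is at most
\[
\min\{|\omega_{ij}|,3\varepsilon\}\le|\omega_{ij}|^q(3\varepsilon)^{1-q}.
\]
Summing over a column bounds $\|\tilde\Omega-\Omega_0\|_{L_1}$, and hence the spectral norm. Multiplying the column sums by $3\varepsilon$ gives the Frobenius bound.
\end{proof}

\end{document}
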